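# Arithmetic Lower Bounds for Sketching in Linear Statistical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The dominant cost of the sequential preconditioned conjugate gradient method is one subsampled randomized Hadamard transform (SRHT), which takes order $Nd\log N$ operations on an $N\times d$ design. We ask whether a cheaper data-oblivious sketch with at most $N/2$ rows can give the same guarantees, and we prove lower bounds for linear circuits with unlimited workspace.

For $2\le d\le N^{1-\gamma}$ with $\gamma>0$ fixed, matching the embedding guarantee of the SRHT takes $\Omega(Nd\log N)$ operations in two models. The first allows arbitrary coefficients but bounds the average amplification of rounding errors. The second allows additions, subtractions and one final rescaling, for sketches of bounded norm. When $d$ is proportional to $N$, any fixed distortion takes $\Omega(Nd\log\log N)$ operations in both models.

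In this proportional regime, bounded coefficients alone rule out linear cost. This holds for subspace embeddings, and also for sketches normalized by $SS^\top\succeq I$ that attain the limiting prediction efficiency of the SRHT on every design. The same argument gives an $\Omega(N\log\log N)$ lower bound for the normalized Hadamard and Fourier transforms with bounded coefficients, for which the classical determinant bound is vacuous.

## 1. Introduction

Let the observations follow the linear statistical model
$$
Y=X\beta+\zeta ,
$$
where $X\in\mathbb R^{N\times d}$ has full column rank and the noise $\zeta$ has mean zero and covariance $\sigma^2I_N$. Randomized least-squares solvers begin by drawing a matrix $S\in\mathbb R^{m\times N}$, independently of the data, and forming $SX$. They then use it as a preconditioner or in the sketched estimator
$$
\tilde\beta=\arg\min_u\|SXu-SY\|^2 .
$$

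The sequential preconditioned conjugate gradient method (SPCG) of Chen, Xie, Yang and Zheng [1], like iterative double sketching [2], moves most iterations to small sketched problems. The iterations then become cheaper than the sketching. In the complexity theorem of [1], the leading term is the cost $Nd\log_2N$ of the SRHT, whose largest sketch has $N/2$ rows. The analysis uses two properties of the SRHT: its subspace embedding guarantee, and the limiting prediction efficiency reported in [3]. The experiments of [1] show that CountSketch, at cost $O(Nd)$, performs about as well on Gaussian designs. This raises the question of whether some sketch of linear cost has these properties for every design.

Many fast sketches are known, including structured transforms [4, 6] and sparse embeddings [5]. The existing lower bounds concern the number of rows or the number of nonzeros per column [7, 8]. They do not restrict a dense matrix that has a fast algorithm.

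The classical bounds for fast algorithms, due to Morgenstern [9] and Chazelle [10], assume bounded coefficients and rely on large singular values. They give nothing superlinear for a matrix of bounded norm. For this reason Ailon introduced a matrix entropy for the normalized Fourier transform. He proved an $\Omega(N\log N)$ bound for $2\times2$ unitary gates [11], extended it to well-conditioned computations [12], and showed that a speedup forces overflow or underflow in many directions [13]. This is the closest earlier work. It concerns a fixed invertible matrix, whereas the designer of a sketch may choose any rectangular matrix with the required guarantee.

We derive lower bounds from the guarantee itself. There are three main conclusions.

1. For $2\le d\le N^{1-\gamma}$, the order $Nd\log N$ is optimal for the SRHT guarantee among circuits of bounded average amplification. It is also optimal among addition–subtraction circuits for sketches of bounded norm.
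2. When $d$ is proportional to $N$, bounded-coefficient circuits of size $O(Nd)$ cannot compute a subspace embedding with at most $N/2$ rows. Under the normalization $SS^\top\succeq I$, they also cannot attain the limiting efficiency of the SRHT on every design.
3. The normalized Hadamard and Fourier transforms need $\Omega(N\log\log N)$ bounded-coefficient gates, with no restriction on depth, workspace or conditioning. We know of no earlier superlinear bound in this model.

The proofs use a potential that decodes each intermediate quantity of the circuit in the dictionary formed by the columns of the sketch. The decoder is an integral of the Lasso path. It is homogeneous and almost additive, so only gates that duplicate a value change the potential. For an orthonormal dictionary it is a truncated form of the Kalton–Peck map [14]. Integrating optimal decompositions over scales is an idea from real interpolation [15].

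We do not prove a size bound for unrestricted circuits. Proposition 4.2 shows that the matrix property behind our bounds cannot give one. Our results also do not cover sketches that depend on the data.

Section 2 describes the cost model, and Section 3 states the lower bounds. Section 4 examines their sharpness, and Section 5 concludes. The proofs are in Appendix A.

## 2. The cost model

### 2.1 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_r(\cdot)$ for the $r$th largest singular value. The submatrix of $T$ with columns in $J$ is $T_J$. A vector is $k$-sparse if it has at most $k$ nonzero entries. Logarithms without a base are natural.

**Definition 2.1 (Oblivious embedding).** A random matrix $S\in\mathbb R^{m\times N}$ is a *$(d,\epsilon,\delta)$-embedding* if, for every $U\in\mathbb R^{N\times d}$ with orthonormal columns,
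$$
\Pr\{\|U^\top S^\top SU-I_d\|>\epsilon\}\le\delta .
$$

For $N$ a power of two, the SRHT consists of $m$ uniformly sampled rows of $\sqrt{N/m}\,H_NDP$. Here $H_N$ is the normalized Hadamard matrix, $D$ is a diagonal matrix of random signs, and $P$ is a random permutation matrix. We use the following guarantee only for comparison.

**Lemma 2.2 ([2], as stated in [1]).** There is a constant $c$ such that the SRHT is a $(d,\epsilon,\delta)$-embedding whenever $\epsilon,\delta\in(0,1)$ and
$$
m\ge c\,\epsilon^{-2}\bigl(d+\log(N/\delta)\bigr)\log(ed/\delta).
$$

The *prediction efficiency* compares the sketched estimator with ordinary least squares:
$$
\mathrm{PE}(S,X)=\frac{\mathbb E_\zeta\|X(\tilde\beta-\beta)\|^2}{\sigma^2d}.
$$
We set it to $+\infty$ if $SX$ is rank deficient. When $d/N\to\gamma$ and $m/N\to\xi$, the limit reported for the SRHT in [3] is $(1-\gamma)/(\xi-\gamma)$.

### 2.2 The framework

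A *linear circuit* starts with $n$ input wires and applies a sequence of gates of three kinds.

- An *addition* consumes two wires and produces their sum.
- A *scaling* consumes one wire and produces its product with a real constant.
- A *copy* consumes one wire and produces two wires with the same value.

Each wire is consumed at most once. Of the wires left at the end, $p$ are outputs and the rest are discarded. The circuit computes a matrix $T\in\mathbb R^{p\times n}$, and its *size* $L$ is the number of gates. A straight-line program with $L_0$ additions, subtractions and multiplications by constants gives a circuit of size $O(L_0+p)$.

A circuit is *bounded* if all its constants lie in $[-2,2]$. Any other fixed bound changes the size by at most a constant factor. A circuit is *additive* if all its constants lie in $\{0,1,-1\}$. Up to one common scale factor, the SRHT, CountSketch and sparse sign embeddings have additive circuits.

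We attach two vectors to each wire $w$. On input $x$, the wire carries the value $\langle f_w,x\rangle$, where $f_w\in\mathbb R^n$. Adding $1$ to that value changes the output by $b_w\in\mathbb R^p$. We call $\|f_w\|\|b_w\|$ the *amplification* of $w$. For a standard normal input, a relative error $u$ on this wire causes an output error of root mean square $u\|f_w\|\|b_w\|$. The *weighted cost* of the circuit is
$$
W=\sum_{w\text{ produced by a copy}}\|f_w\|\,\|b_w\| .
$$
If the average amplification of these wires is bounded, then $W=O(L)$, so a lower bound on $W$ bounds the number of operations. Three examples show the scale of $W$.

- For the SRHT with $m=N/2$, a copy made after $t$ butterfly levels produces wires with $\|f_w\|=2^{t/2}$ and $\|b_w\|\le2^{-t/2}$. Hence $W\le2N\log_2N$.
- A sparse embedding with $s$ entries $\pm s^{-1/2}$ per column has $W\le2sN$.
- Any sequence of $L_0$ Givens rotations, followed by the selection of $N/2$ coordinates and scaling by $\sqrt2$, has $W\le4\sqrt2L_0$.

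A circuit *for $X\mapsto SX$* has all $Nd$ entries of $X$ as inputs, so it may share work between columns. It may depend arbitrarily on the realized matrix $S$, and its construction is free.

All our bounds follow from one deterministic property. It says that the matrix compresses, yet is well invertible on sparse vectors.

**Definition 2.3 (Core).** Let $k\ge2$ be an integer and let $\alpha,\tau\in(0,1]$. A *$(k,\alpha,\tau)$-core* of $T\in\mathbb R^{p\times n}$ is a matrix $A=CT_J$ such that

- $\|C\|\le1$ and $|J|\ge p+\tau n$;
- every column of $A$ has norm at most $1$;
- $\|Ax\|\ge\alpha\|x\|$ for every $k$-sparse $x$.

The core is *scalar* if $C$ is a positive multiple of the identity.

## 3. Complexity analysis of sketching

We first bound the cost of a fixed matrix with a core.

**Theorem 3.1.** Let $T\in\mathbb R^{p\times n}$ have a $(k,\alpha,\tau)$-core $A$.

(a) Every circuit for $T$ satisfies
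$$
W\ge\frac{\alpha^2\tau}{12}\,n\,\bigl(\log(k-1)-2\bigr).
$$

Suppose in addition that $\|A\|\le K$, where $K\ge1$. There are $c,k_0>0$, depending only on $\alpha,\tau,K$, such that the following hold for $k\ge k_0$.

(b) Every bounded circuit for $T$ has size at least $cn\log\log k$.

(c) If the core is scalar, every additive circuit for $T$ has size at least $cn\log k$.

Theorem 3.1 applies in particular to restricted isometry matrices with at most $n/2$ rows. An oblivious embedding need not be such a matrix, but it usually becomes one after some columns are deleted. This leads to the main theorem.

**Theorem 3.2 (Cost of an embedding).** Fix $\epsilon_0\in(0,1)$ and $K\ge1$. There are $c,s_0>0$, depending only on $\epsilon_0$ and $K$, with the following property. Let $S$ be a $(d,\epsilon,\delta)$-embedding with $m\le N/2$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/8$. Put
$$
k=\min\left\{d,\ \left\lfloor\frac{\log\bigl(N/(32\delta)\bigr)}{\log(4N/d)}\right\rfloor\right\},
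\tag{1}
$$
and assume that $k\ge2$ and $k/\epsilon\ge s_0$. Then the following statements hold together with probability at least $3/4$.

(a) Every circuit for $X\mapsto SX$ has $W\ge cNd\log(k/\epsilon)$.

(b) If $\min\{\|S\|^2,N/d\}\le K$, every bounded circuit for this map has size at least $cNd\log\log(k/\epsilon)$.

(c) If $\min\{\|S\|^2,N/d\}\le K$, every additive circuit for a positive multiple of this map has size at least $cNd\log(k/\epsilon)$.

The norm condition holds for every subsampled orthogonal transform with $N/2$ rows, since then $\|S\|^2=2$. It holds for every sketch when $N/d$ is bounded. Since $\epsilon_0$ may be close to one, the theorem covers preconditioners of any fixed quality.

The next theorem assumes only statistical accuracy.

**Theorem 3.3 (Cost of the SRHT efficiency).** Fix $0<\gamma<\xi\le1/2$, and let $d=\lfloor\gamma N\rfloor$ and $m=\lfloor\xi N\rfloor$. There are $c,\epsilon_1>0$, depending only on $\gamma$ and $\xi$, with the following property. Let $1/N\le\epsilon\le\epsilon_1$, and let $S\in\mathbb R^{m\times N}$ be random with $SS^\top\succeq I_m$. Suppose that every design $X$ satisfies
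$$
\Pr\left\{\mathrm{PE}(S,X)\le(1+\epsilon)\frac{1-\gamma}{\xi-\gamma}\right\}\ge1-\epsilon .
\tag{2}
$$
Then, with probability at least $3/4$, every circuit for $X\mapsto SX$ has $W\ge cNd\log(1/\epsilon)$, and every bounded circuit for it has size at least $cNd\log\log(1/\epsilon)$.

Thus a normalized sketch with bounded circuits of size $O(Nd)$ cannot satisfy (2) with $\epsilon\to0$. The designs used in the proof have $X^\top X=I_d$, so ill-conditioning plays no role.

Theorem 3.1 also applies to the transform itself.

**Corollary 3.4 (Normalized transforms).** There are absolute constants $c,\mu_0>0$ such that the following holds. If all entries of an orthogonal $N\times N$ matrix have absolute value at most $\mu\le\mu_0$, then every bounded circuit for it has size at least $cN\log\log(1/\mu)$. In particular, $H_N$ and the unitary discrete Fourier transform need $\Omega(N\log\log N)$ gates with bounded coefficients.

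## 4. Sharpness of the bounds

### 4.1 Comparison with known sketches

Table 1 evaluates Theorem 3.2 in three regimes, for fixed $\gamma>0$ and large $N$. In the first row $k\ge2$. In the second, $k$ has order $\log N/\log\log N$, and in the third it has order $\log N$.

**Table 1.** Orders of the lower bounds, divided by $Nd$, for $m\le N/2$ and $\delta\le1/8$. Entries marked † assume that $\|S\|$ is bounded.

| Guarantee | Weighted cost | Additive size | Bounded size |
|---|---|---|---|
| $2\le d\le N^{1-\gamma}$, $\epsilon=N^{-\gamma/3}$, $\delta=N^{-2}$ | $\log N$ | $\log N$ † | $\log\log N$ † |
| $d=\lfloor N/\log^5N\rfloor$, fixed $\epsilon<1$ and $\delta$ | $\log\log N$ | $\log\log N$ † | $\log\log\log N$ † |
| $d\ge\gamma N$, fixed $\epsilon<1$ and $\delta$ | $\log\log N$ | $\log\log N$ | $\log\log\log N$ |

By Lemma 2.2, the SRHT with $N/2$ rows gives the guarantee in the first row. Its cost is therefore optimal, up to a constant factor, in the first two models. If $d\ge8\sqrt N$, the lower bounds in this row already hold for $\delta=1/8$.

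The embedding assumption in the convergence theorem of [1] needs only fixed $\epsilon$ and $\delta$. In that case we can locate the threshold for linear weighted cost. Fix $\epsilon<1/2$ and $\delta\le1/8$. For every $B>2$, Cohen [5] gives a sparse embedding with $O(Bd\log(d/\delta)/\epsilon^2)$ rows and $O(1+\log_B(d/\delta)/\epsilon)$ nonzeros per column. Taking $B=N^{\gamma/2}$ gives weighted cost $O(Nd)$ when $d\le N^{1-\gamma}$. If instead $\log d/\log N\to1$, then $k\to\infty$ in (1). Hence linear weighted cost is attainable exactly when $d\le N^{1-\Omega(1)}$.

### 4.2 A matching construction

Short Hadamard blocks, which also appear in [22], match Theorem 3.2 over a wider range. The analysis uses standard matrix concentration.

**Proposition 4.1.** There is an absolute constant $c_1$ with the following property. Let $N$ be a power of two, let $\epsilon\in(0,1)$ and $\delta\in(0,1/8]$, and let $b$ be the least power of four with $b\ge c_1\epsilon^{-2}\log^4(N/\delta)$. If $2bd\le N$, then
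$$
S=\bigl[\,I_{N/2},\ I_{N/(2b)}\otimes H_b\,\bigr]DP
$$
is a $(d,\epsilon,\delta)$-embedding of norm $\sqrt2$. It has a circuit of size and weighted cost $O(N\log b)$, and $\sqrt b\,S$ has an additive circuit of size $O(N\log b)$.

Within this range, parts (a) and (c) of Theorem 3.2 are sharp whenever $k/\epsilon$ is at least a fixed positive power of $\log(N/\delta)$. This includes the second row of Table 1.

### 4.3 The role of cancellation

One might expect a core to force large size in every circuit. This is false.

**Proposition 4.2.** There is an absolute constant $c_2$ such that, for every $k\ge2$, some matrix with $n=n(k)$ columns has a scalar $(k,\frac12,\frac12)$-core and an additive circuit of size at most $c_2n$.

Consequently, $W$ cannot be replaced by $L$ in Theorem 3.1(a), and the norm hypothesis cannot be removed from parts (b) and (c). In the example, each column is the difference of two much longer vectors.

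## 5. Conclusions

In the regimes and models above, the sketching step of SPCG cannot be reduced to linear cost without weakening its worst-case guarantees. For the guarantee of Lemma 2.2 and $2\le d\le N^{1-\gamma}$, the SRHT has the optimal order of weighted cost. It also has the optimal order of additive size among sketches of bounded norm. For general bounded circuits, our lower bound per entry is only the logarithm of these bounds, and the true order remains open.

## Appendix A. Proofs of the main results

### A.1 Auxiliary lemmas

Let $A=CT_J$ be a $(k,\alpha,\tau)$-core with columns $a_j$, so that $\alpha\le\|a_j\|\le1$. Let $G$ have columns $g_j=a_j/\|a_j\|$. Then $\|Gx\|\ge\alpha\|x\|$ for all $k$-sparse $x$. Put
$$
\mu=(k-1)^{-1/2},\qquad \ell=\log(1/\mu)-1+\mu\ \ge\ \tfrac12\log(k-1)-1 .
$$

The first lemma is Maurey's sampling argument, in the form known as the transfer principle [16].

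**Lemma A.1.** Every $x\in\mathbb R^J$ satisfies $\alpha\|x\|\le\|Gx\|+\mu\|x\|_1$.

*Proof.* Assume $x\ne0$. Let $\hat x$ be the average of $k$ independent vectors, each equal to $\|x\|_1\operatorname{sign}(x_j)e_j$ with probability $|x_j|/\|x\|_1$. This vector is $k$-sparse, and
$$
\mathbb E\|\hat x\|^2=\frac{k-1}{k}\|x\|^2+\frac{\|x\|_1^2}{k},\qquad
\mathbb E\|G\hat x\|^2=\frac{k-1}{k}\|Gx\|^2+\frac{\|x\|_1^2}{k}.
$$
Since $\|G\hat x\|\ge\alpha\|\hat x\|$, we get $\alpha^2\|x\|^2\le\|Gx\|^2+\mu^2\|x\|_1^2$. ∎

For $\lambda>0$, let $z_\lambda(b)$ be the minimizer of least Euclidean norm of
$$
\tfrac12\|b-Gz\|^2+\lambda\|z\|_1 .
\tag{3}
$$
It is Borel in $\lambda$. Indeed, it is the limit as $\eta\downarrow0$ of the minimizers obtained by adding $\eta\|z\|^2$ to (3), and these are continuous in $\lambda$.

The optimality conditions give $\|G^\top(b-Gz_\lambda)\|_\infty\le\lambda$ and $\langle b-Gz_\lambda,Gz_\lambda\rangle=\lambda\|z_\lambda\|_1\ge0$. Hence
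$$
\|G^\top(b-Gz_\lambda(b))\|_\infty\le\lambda,\qquad
\|Gz_\lambda(b)\|\le\|b\|,\qquad
z_\lambda(b)=0\ \text{ for }\lambda\ge\|b\| .
\tag{4}
$$
The minimum value of (3) is concave in $\lambda$ and lies in $[0,\|b\|^2/2]$. Its derivative equals $\|z_\lambda(b)\|_1$ almost everywhere. Therefore
$$
\int_0^\infty\|z_\lambda(b)\|_1\,d\lambda\le\tfrac12\|b\|^2 .
\tag{5}
$$

Define the decoder by $\Phi(0)=0$ and
$$
\Phi(b)=\int_{\mu\|b\|}^{\infty}z_\lambda(b)\,\frac{d\lambda}{\lambda}\qquad(b\ne0).
$$

**Lemma A.2 (The decoder).** The map $\Phi$ has the following properties.

1. $\Phi(tb)=t\Phi(b)$ for all real $t$.
2. $\Phi(a_j)=\ell\|a_j\|e_j$ for all $j\in J$.
3. $\alpha\|\Phi(b)\|\le(\ell+2)\|b\|$.
4. If $b_1+b_2+b_3=0$, then $\alpha\|\Phi(b_1)+\Phi(b_2)+\Phi(b_3)\|\le6\max_i\|b_i\|$.

*Proof.* Property 1 follows from $z_{|t|\lambda}(tb)=tz_\lambda(b)$ for $t\neq0$.

For property 2, take $b=g_j$ and $\lambda<1$, and write $t=\|z\|_1$. We have
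$$
\|g_j-Gz\|\ge1-\langle Gz,g_j\rangle\ge1-t .
$$
Thus (3) is at least $\frac12(1-t)_+^2+\lambda t$, which is minimal only at $t=1-\lambda$. The vector $(1-\lambda)e_j$ attains this value. Any minimizer must therefore satisfy $\langle Gz,g_j\rangle=\|z\|_1=1-\lambda$. No two columns of $G$ are parallel, because $k\ge2$, so the minimizer is unique. Integrating $z_\lambda(g_j)=(1-\lambda)e_j$ gives $\Phi(g_j)=\ell e_j$, and property 1 gives the claim.

By (4) and (5),
$$
\|G\Phi(b)\|\le\|b\|\log(1/\mu),\qquad \mu\|\Phi(b)\|_1\le\tfrac12\|b\| .
\tag{6}
$$
Property 3 now follows from Lemma A.1.

For property 4, let $R=\max_i\|b_i\|>0$, and put
$$
y_\lambda=\sum_{i=1}^3z_\lambda(b_i),\qquad
\Delta=\sum_{i=1}^3\Phi(b_i),\qquad
\Delta_0=\int_{\mu R}^{R}y_\lambda\,\frac{d\lambda}{\lambda}.
$$
Since the $b_i$ sum to zero, (4) gives $\|G^\top Gy_\lambda\|_\infty\le3\lambda$. Hence $\langle Gy_\lambda,Gy_\nu\rangle\le3\lambda\|y_\nu\|_1$. Using (5), we obtain
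$$
\|G\Delta_0\|^2
=2\int_{\mu R}^{R}\!\int_{\mu R}^{\nu}\langle Gy_\lambda,Gy_\nu\rangle\,\frac{d\lambda}{\lambda}\frac{d\nu}{\nu}
\le6\int_0^\infty\|y_\nu\|_1\,d\nu\le9R^2 .
$$

The difference $\Delta-\Delta_0$ is the sum of the integrals $\int_{\mu\|b_i\|}^{\mu R}z_\lambda(b_i)\,d\lambda/\lambda$. At most two of them are nonzero. By (4), the image of each under $G$ has norm at most $\|b_i\|\log(R/\|b_i\|)\le R/e$. Thus $\|G\Delta\|\le4R$. Also $\mu\|\Delta\|_1\le3R/2$ by (6). Lemma A.1 completes the proof. ∎

From now on, the vectors $f_w$ are restricted to the coordinates in $J$. For a copy gate $g$, let $f_g$ belong to the wire it consumes, and let $b_g',b_g''$ belong to the two wires it produces.

**Lemma A.3 (Circuit identity).** Let a circuit compute $T$, and let $C'$ be any matrix of the same shape as $C$. There is a matrix $\Theta$ such that
$$
\sum_{j\in J}\Phi(C'Te_j)\,e_j^\top=\Theta T_J+\sum_{g\text{ copy}}\Delta_gf_g^\top,
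\qquad
\|\Delta_g\|\le\frac6\alpha\bigl(\|C'b_g'\|+\|C'b_g''\|\bigr).
\tag{7}
$$

*Proof.* Execute the gates in order, and follow the matrix
$$
\Psi=\sum_w\Phi(C'b_w)f_w^\top,
$$
where the sum runs over the wires currently available. Input wire $j$ has $b_w=Te_j$, so initially $\Psi$ is the left side of (7).

The three wires of an addition have the same vector $b_w$, and the vectors $f_w$ add. So an addition leaves $\Psi$ unchanged.

A scaling by $t$ replaces a wire with vectors $(f,tb)$ by one with vectors $(tf,b)$. By homogeneity, it also leaves $\Psi$ unchanged.

The wire consumed by a copy has $b_w=b_g'+b_g''$. This gate subtracts $\Delta_gf_g^\top$ from $\Psi$, where
$$
\Delta_g=\Phi(C'b_g'+C'b_g'')-\Phi(C'b_g')-\Phi(C'b_g'').
$$
Lemma A.2 gives the stated bound on $\Delta_g$.

At the end, discarded wires have $b_w=0$. Output $i$ has $b_w=e_i$, and its $f_w^\top$ is row $i$ of $T_J$. The final value is therefore $\Theta T_J$, where $\Theta$ has columns $\Phi(C'e_i)$. ∎

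The next lemma is a form of the determinant argument in [9, 10].

**Lemma A.4.** Let a bounded circuit of size $L$ with $n$ inputs compute $T$. Let $F$ have rows $f_w^\top$ and let $B$ have columns $b_w$, with $w$ ranging over all wires. For every $r\ge1$, each of $\sigma_r(F)$, $\sigma_r(B)$ and $\sigma_r(T)$ is at most $3^{(n+2L)/r}$.

*Proof.* There are at most $n+2L$ wires. Let $Z$ be the strictly triangular matrix that expresses each produced wire in terms of the wires consumed by its gate. After permuting rows and columns, $Z$ is block diagonal, with nonzero blocks $(1\ 1)$, $(1\ 1)^\top$ and $(t)$, where $|t|\le2$. Hence $\|I-Z\|\le3$ and $\det(I-Z)=1$.

The singular values of $(I-Z)^{-1}$ are thus at least $1/3$ and have product one. So the $r$th is at most $3^{(n+2L)/r}$. The matrices $F$, $B$ and $T$ are submatrices of $(I-Z)^{-1}$. ∎

### A.2 Proof of Theorem 3.1

Write $D_A=\operatorname{diag}(\|a_j\|)\succeq\alpha I$. The kernel of $T_J$ has dimension at least $\tau n$.

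*Part (a).* Apply Lemma A.3 with $C'=C$. By Lemma A.2, the left side of (7) is $\ell D_A$. Multiply on the right by the orthogonal projector $\Pi$ onto $\ker T_J$ and take traces. This gives
$$
\ell\alpha\tau n\le\ell\operatorname{tr}(D_A\Pi)=\sum_g\langle\Pi f_g,\Delta_g\rangle\le\frac6\alpha W .
$$
The bound $\ell\ge\frac12\log(k-1)-1$ proves (a).

*Part (b).* We remove the few directions in which the circuit can amplify strongly. Assume that $k$ is large enough for $\ell\ge2$, and put
$$
r=\left\lfloor\frac{\alpha^4\tau n}{64K^2}\right\rfloor,\qquad \Gamma=3^{(n+2L)/(r+1)}.
$$
By Lemma A.4, there is an orthogonal projector $Q$ with $\operatorname{rank}(I-Q)\le r$ and $\|QCB\|\le\Gamma$. There is also an orthogonal projector $\Pi$ onto a subspace of $\ker T_J$, of dimension at least $\tau n-r$, with $\|F\Pi\|\le\Gamma$.

Apply Lemma A.3 with $C'=QC$, and write the left side of (7) as $\ell D_A+E$. The $j$th column of $E$ is $\Phi(Qa_j)-\Phi(a_j)$. Properties 3 and 4 of Lemma A.2, applied to $a_j=Qa_j+(I-Q)a_j$, give
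$$
\alpha\|Ee_j\|\le(\ell+2)\|(I-Q)a_j\|+6 .
$$
Since $\|(I-Q)A\|_F\le K\sqrt r$ and $\ell+2\le2\ell$,
$$
\alpha\|E\|_F\le\tfrac14\alpha^2\ell\sqrt{\tau n}+6\sqrt n .
\tag{8}
$$

The matrix $QCB$ has rank at most $p\le n$, so
$$
\alpha^2\sum_g\|\Delta_g\|^2\le72\|QCB\|_F^2\le72\,n\Gamma^2 .
$$
Distinct copy gates consume distinct wires, so the vectors $f_g^\top$ form a row submatrix of $F$. It follows that
$$
\alpha\Bigl\|\sum_g\Delta_gf_g^\top\Pi\Bigr\|_F\le9\,\Gamma^2\sqrt n .
\tag{9}
$$

On the other hand,
$$
\alpha\|\ell D_A\Pi\|_F\ge\alpha^2\ell\sqrt{\tau n-r}\ge\tfrac34\alpha^2\ell\sqrt{\tau n}.
$$
Multiply (7) on the right by $\Pi$, and use (8), (9) and $\Gamma\ge1$. We obtain $\Gamma^2\ge\alpha^2\ell\sqrt\tau/30$. For large $k$, this yields
$$
n+2L\ge\frac{\alpha^4\tau}{128K^2\log3}\;n\,\log\frac{\alpha^2\ell\sqrt\tau}{30}.
$$
Since $\ell\ge\frac12\log(k-1)-1$, part (b) follows.

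*Part (c).* An additive circuit computes an integer matrix. Thus $T_J=\lambda A$ is integral for some $\lambda\ge1$. We first show that $\lambda$ is at least a fixed power of $k$.

The entries of $\Sigma=A^\top A$ are multiples of $\lambda^{-2}$, and its columns have norm at most $K$. Each column therefore has at most $K^2\lambda^4$ nonzero entries, one of which is on the diagonal. Put
$$
t=\lceil K^2/(\alpha^2\tau)\rceil,\qquad M=(I-\Sigma/K^2)^t .
$$
Each column of $M$ has at most $(K^2\lambda^4)^t$ nonzero entries. Since $M$ is the identity on $\ker A$, we have $\|M\|_F^2\ge\tau n$. Since $x(1-x)^{2t}\le1/(2t)$ on $[0,1]$,
$$
\|AM\|_F^2\le\frac{nK^2}{2t}<\alpha^2\|M\|_F^2 .
$$
Some column $x$ of $M$ thus has $\|Ax\|<\alpha\|x\|$, and it cannot be $k$-sparse. Hence $\lambda\ge K^{-1/2}k^{1/(4t)}$.

Now let $r=\lceil\alpha^2|J|/(2K^2)\rceil$. From
$$
\alpha^2|J|\le\|A\|_F^2\le(r-1)K^2+|J|\,\sigma_r(A)^2
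$$
we get $\sigma_r(A)\ge\alpha/\sqrt2$. Lemma A.4 then gives
$$
(n+2L)\log3\ge r\log(\lambda\alpha/\sqrt2).
$$
Since $r\ge\alpha^2\tau n/(2K^2)$, this proves (c) for large $k$. ∎

### A.3 Proof of Theorem 3.2

Call a set $I$ of columns *bad* if $\|S_I^\top S_I-I_{|I|}\|>\epsilon$, and *good* otherwise. A set that contains a bad set is bad. Note that $d\le m$, because $\epsilon<1$.

**Lemma A.5.** Under the assumptions of Theorem 3.2, with probability at least $3/4$ there is a set $J$ with $|J|\ge3N/4$ that contains no bad set of size at most $k$ and satisfies $\|S_J\|^2\le8N/d$.

*Proof.* Apply Definition 2.1 to coordinate subspaces. By Markov's inequality, with probability at least $3/4$ the fraction of bad $d$-sets is at most $4\delta\le1/2$. Fix such an $S$, and let $I$ be a uniformly random $d$-set.

Take a maximal family of disjoint bad $k$-sets, and let $h$ be its cardinality. Each member lies in $I$ with probability
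$$
\pi=\binom dk\Big/\binom Nk\ge\Bigl(\frac d{eN}\Bigr)^k .
$$
Two distinct members both lie in $I$ with probability at most $\pi^2$. By the second moment inequality, $I$ contains a member with probability at least $h\pi/(1+h\pi)$. This is at most $4\delta\le1/2$, so $h\pi\le8\delta$.

By (1) and the inequality $ke^k\le4^k$, the number of columns covered by the family is
$$
kh\le8\delta(4N/d)^k\le N/4 .
$$
Let $J$ consist of the other columns. By maximality it contains no bad $k$-set. Since $|J|\ge k$, it contains no smaller bad set either. In particular, $\|Se_j\|^2\le2$ for $j\in J$.

Choose a unit vector $u$ with $\|S_J^\top u\|=\|S_J\|$, and put $V=\sum_{j\in I\cap J}\langle u,Se_j\rangle^2$. Its mean is $\nu=(d/N)\|S_J\|^2$. Each term is at most $2$ and the inclusion events are negatively correlated, so its variance is at most $2\nu$. A good set $I$ has $V\le2$. If $\nu\ge8$, Chebyshev's inequality gives
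$$
\tfrac12\le\Pr\{V\le2\}\le\frac{2\nu}{(\nu-2)^2}\le\tfrac49,
$$
which is impossible. Hence $\nu<8$. ∎

*Proof of Theorem 3.2.* Take $J$ from Lemma A.5, and put
$$
t=\max\{1,\lfloor1/(2\epsilon)\rfloor\},\qquad k'=t\lfloor k/2\rfloor\ge\frac{k}{12\epsilon}.
$$
Split any set $I\subset J$ of size at most $k'$ into at most $t$ groups of size at most $\lfloor k/2\rfloor$. The union of any two groups is good, so every block of $S_I^\top S_I-I_{|I|}$ has norm at most $\epsilon$. The whole matrix therefore has norm at most $t\epsilon\le\max\{\epsilon_0,1/2\}$.

It follows that $A=S_J/\sqrt2$ is a scalar $(k',\alpha,1/4)$-core of $S$, where
$$
\alpha^2=\tfrac12\bigl(1-\max\{\epsilon_0,1/2\}\bigr),\qquad
\|A\|^2\le4\min\{\|S\|^2,N/d\}.
$$

The map $X\mapsto SX$ has matrix $I_d\otimes S$. The matrix $I_d\otimes A$ is a core of it, with the same parameters and the same norm. Theorem 3.1 with $n=Nd$ proves (a) and (b), provided $s_0$ is large enough.

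For (c), suppose that an additive circuit computes $\lambda(I_d\otimes S)$. The columns of $\lambda S_J$ are nonzero integer vectors, so $\sqrt2\lambda\ge1$. Hence $I_d\otimes A$ is also a scalar core of $\lambda(I_d\otimes S)$, and Theorem 3.1(c) applies. ∎

### A.4 Proof of Theorem 3.3

Put $\rho=(\xi-\gamma)/(1-\gamma)$ and $\eta=\epsilon^{1/8}$. Implied constants depend only on $\gamma$ and $\xi$, and $\epsilon_1$ is taken small enough.

For a $d$-set $I$, consider the design whose columns are $e_i$, $i\in I$. Call $I$ *successful* if this design has $\mathrm{PE}\le(1+\epsilon)/\rho$. By (2) and Markov's inequality, with probability at least $3/4$ all but a fraction $4\epsilon$ of the $d$-sets are successful. Fix such an $S$.

*Step 1: efficiency in terms of distances.* The matrix $V=(SS^\top)^{-1/2}S$ has orthonormal rows. Let $v_i$ be its columns, and let $q_i(I')\in[0,1]$ be the squared distance from $v_i$ to the span of $\{v_j:j\in I'\}$. Since $VV^\top=I_m$,
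$$
\sum_{i\notin I'}q_i(I')=m-\operatorname{rank}V_{I'} .
\tag{10}
$$

For successful $I$, the sketched estimator has the form $\tilde\beta=MVY$ with $MV_I=I_d$, and $\mathrm{PE}=\|M\|_F^2/d$. Row $i$ of $M$ has inner product one with $v_i$ and is orthogonal to the other columns of $V_I$. Its squared norm is therefore at least $1/q_i(I\setminus\{i\})$. Hence
$$
\frac1d\sum_{i\in I}\frac1{q_i(I\setminus\{i\})}\le\frac{1+\epsilon}{\rho}.
\tag{11}
$$

*Step 2: the distances are almost constant.* Choose uniformly a triple $(I_0,I_1,i)$ with
$$
I_0\subset I_1,\qquad |I_1|=d-1,\qquad |I_1\setminus I_0|=\lceil\eta^3N\rceil,\qquad i\notin I_1 .
$$
Write $q^0=q_i(I_0)$ and $q^1=q_i(I_1)$, so that $q^0\ge q^1$. Let $\mathcal G$ be the event that $I_1\cup\{i\}$ is successful. It has probability at least $1-4\epsilon$, and it implies that $V_{I_0}$ and $V_{I_1}$ have full column rank. From (10), (11) and $1/N\le\epsilon$, we get
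$$
\mathbb Eq^1\le\rho+O(\epsilon),\qquad
\mathbb Eq^0\le\rho+O(\eta^3),\qquad
\mathbb E[\mathbf 1_{\mathcal G}/q^1]\le(1+\epsilon)/\rho .
$$
Since $q^1\le1$,
$$
\mathbb E(q^1-\rho)^2\le4\epsilon+\mathbb E\bigl[\mathbf 1_{\mathcal G}\,(q^1-2\rho+\rho^2/q^1)\bigr]=O(\eta^8).
$$
In particular, $\mathbb E(q^0-q^1)=O(\eta^3)$. Applying Markov's inequality to $(q^1-\rho)^2$ and to $q^0-q^1$ gives
$$
\Pr\{|q^1-\rho|>\eta^2/4\}=O(\eta^4),\qquad
\Pr\{|q^0-\rho|>\eta^2/2\}=O(\eta).
\tag{12}
$$

*Step 3: extraction of a core.* Let $a_j$ be the component of $v_j$ orthogonal to the range of $V_{I_0}$. Let $\mathcal B$ be the event that $q^0\le\rho+\eta^2/2$ and that $|\langle a_i,a_j\rangle|>\eta$ for some $j\ne i$. This event is determined by $(I_0,i)$.

Given a pair $(I_0,i)$ in $\mathcal B$, fix one such $j$. It lies outside $I_0$, so it belongs to $I_1$ with conditional probability at least $\eta^3$. When it does,
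$$
q^1\le q^0-\frac{\langle a_i,a_j\rangle^2}{\|a_j\|^2}\le\rho-\frac{\eta^2}2 .
$$
The first bound in (12) now gives $\Pr(\mathcal B)=O(\eta)$.

Given $I_0$, the index $i$ is uniform on its complement. By averaging, there are a set $I_0$ and a set $J$ with $|J|\ge(1-O(\eta))(N-d)$ such that
$$
\|a_i\|^2\ge\rho-\eta^2/2,\qquad |\langle a_i,a_j\rangle|\le\eta\qquad(i,j\in J,\ i\ne j).
$$
The matrix $A=(a_j)_{j\in J}$ has norm at most one. Because $SS^\top\succeq I_m$, it equals $CS_J$ for some $C$ with $\|C\|\le1$. By Gershgorin's theorem, it is a $(k,\alpha,\tau)$-core of $S$ with
$$
k=\lfloor\rho/(4\eta)\rfloor,\qquad \alpha^2=\rho/2,\qquad \tau=(1-\gamma-\xi)/2>0 .
$$
Parts (a) and (b) of Theorem 3.1, applied to $I_d\otimes S$, complete the proof. ∎

### A.5 Proof of Corollary 3.4

Let $Q$ be the orthogonal matrix. The matrix $T=[I_N,Q]$ has norm $\sqrt2$ and unit columns. Distinct columns have inner products at most $\mu$ in absolute value. By Gershgorin's theorem, $T$ is a $(\lfloor1/(2\mu)\rfloor,1/\sqrt2,1/2)$-core of itself. A circuit for $Q$ gives one for $T$ with $N$ more additions. Theorem 3.1(b) proves the first claim for small enough $\mu_0$.

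The entries of $H_N$ are $\pm N^{-1/2}$. The unitary Fourier transform, acting on real and imaginary parts, is an orthogonal matrix of order $2N$ with entries at most $N^{-1/2}$ in absolute value. A complex gate with a bounded coefficient uses $O(1)$ bounded real gates. ∎

### A.6 Proof of Proposition 4.1

Clearly $SS^\top=2I$. The butterfly circuit for $H_b$ has $O(b\log b)$ gates, and its wires have amplification at most one. Multiplication by $\sqrt b$ takes $\log_4b$ doublings. This proves the statements about norm and cost.

Put $\Lambda=\log(N/\delta)$ and $\mathcal H=I\otimes H_b$. Fix $U$ with orthonormal columns. Split $PU$ into its upper and lower halves $U_1,U_2$, and split $D$ accordingly into $D_1,D_2$. Then
$$
U^\top S^\top SU-I_d=Z+Z^\top,\qquad Z=U_1^\top D_1V,\qquad V=\mathcal HD_2U_2 .
$$

The squared row norms of $U$ lie in $[0,1]$. Their sum over one block of $b$ rows of $PU$ has mean at most one. By Hoeffding's comparison [18, Theorem 4], the exponential moment of this sum is at most its value for sampling with replacement, which is at most $e^{e-1}$. Hence, with probability at least $1-\delta/2$, every block sum is at most some $\nu=O(\Lambda)$. We take $\nu\ge1$ and condition on such a permutation.

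Let $\operatorname{dg}(M)$ be the diagonal matrix of the row norms of $M$. Let $D'$ be a diagonal matrix of independent signs, and let $M,M'$ be fixed matrices with at most $N$ columns. The matrix Rademacher inequality [17, Theorem 1.5] states that
$$
\Pr\{\|M^\top D'M'\|>tv\}\le2Ne^{-t^2/2},\qquad
v=\max\{\|\operatorname{dg}(M')M\|,\ \|\operatorname{dg}(M)M'\|\}.
\tag{13}
$$
We choose $t=O(\sqrt\Lambda)$ so that the $N/2+2$ applications below fail with total probability at most $\delta/2$.

First take $M'=U_2$, and let $M$ be a column of $\mathcal H^\top$. Then $v\le\sqrt{\nu/b}$. Doing this for every column gives $\|\operatorname{dg}(V)\|\le t\sqrt{\nu/b}$.

Next take $M'=U_2$ and $M=\mathcal H^\top\operatorname{dg}(U_1)$. The rows of $M$ have norm at most $\sqrt{\nu/b}$. The matrix $\operatorname{dg}(U_2)M$ is block diagonal, with blocks of Frobenius norm at most $\nu/\sqrt b$. Thus $\|\operatorname{dg}(U_1)V\|\le t\nu/\sqrt b$.

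Finally, condition on $D_2$ and apply (13) to $Z$. This gives
$$
\|Z\|\le t^2\nu/\sqrt b=O(\Lambda^2/\sqrt b),
$$
which is at most $\epsilon/2$ when $c_1$ is large enough. ∎

### A.7 Proof of Proposition 4.2

We use the mod-two homology cover of a graph of large girth. Such covers were used in [19] to construct embeddings into Hilbert space.

Put $\theta=1/(8k)$ and $q=\theta^{-4}$. Choose $g$ with $(1-2\theta)^{g-1}\le\theta$. By [21], there is a finite connected $q$-regular graph of girth at least $g$. Let $E_0$ be its edge set and $\mathcal C\subset\mathbb F_2^{E_0}$ its cycle space. Every nonzero element of $\mathcal C$ has weight at least $g$.

Fix a root. For each vertex $u$, let $p_u$ be the indicator of a path from the root to $u$. The cover has vertex set $\mathcal V=\bigcup_u(p_u+\mathcal C)$. Orient the edges of the base graph. For each edge $e=(u,v)$ and each $z\in p_u+\mathcal C$, the cover has an edge $(e,z)$ from $z$ to $z+\mathbf 1_e\in p_v+\mathcal C$. The number of these edges is $n=q|\mathcal V|/2\le|\mathcal V|^2$.

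Draw $\omega\in\{0,1\}^{E_0}$ with independent Bernoulli$(\theta)$ entries, and put $\chi(z)=\langle\omega,z\rangle\bmod2$. Consider the random row with entries
$$
R_{e,z}=\chi(z+\mathbf 1_e)-\chi(z)=\omega_e(-1)^{\langle\omega,z\rangle}.
$$
We have $\mathbb ER_{e,z}^2=\theta$. If $e\ne e'$, then $|\mathbb ER_{e,z}R_{e',z'}|\le\theta^2$. If $e=e'$ and $z\ne z'$, then $z+z'$ is a nonzero element of $\mathcal C$, so
$$
|\mathbb ER_{e,z}R_{e,z'}|\le\theta(1-2\theta)^{g-1}\le\theta^2 .
$$

Let $T$ consist of $p=\lceil6q\log n\rceil$ independent rows of this kind. By increasing $g$ we may assume that $p\le n/2$. Hoeffding's inequality and a union bound give a realization in which $T^\top T/(p\theta)$ differs from the identity by at most $2\theta$ in each entry. By Gershgorin's theorem, $T/\sqrt{2p\theta}$ is a scalar $(k,\frac12,\frac12)$-core of $T$.

It remains to compute $T$. We have $T=M\partial$, where $\partial$ is the signed incidence matrix of the cover and $M$ is the zero–one matrix whose rows are the functions $\chi$. The matrix $\partial$ has two nonzeros per column, so it takes $O(n)$ gates.

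For $M$ we use the grouping method of [20]. Split its rows into groups of at most $h=\lfloor\log_2|\mathcal V|\rfloor$ rows. There are $O(q)$ groups. For each group, add together the inputs whose columns have the same binary pattern. Then apply the $h\times2^h$ matrix of all binary patterns. Its first output is the sum of one half of its input, and its other outputs are obtained recursively from the sum of the two halves. This takes $O(2^h)$ gates.

Each group therefore takes $O(|\mathcal V|)$ gates. The total is $O(q|\mathcal V|)=O(n)$, with an absolute constant. ∎
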